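\documentclass{llncs}

\usepackage{amssymb,amsmath}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\frac{1}{2}}

\begin{document}
\title{A Short Proof for Stochastic Games with \\ LimSup and LimInf Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chatterjee and Henzinger on limsup and
liminf objectives: for finite systems with rational probabilities and rewards,
the values of Markov decision processes (MDPs) are computable in polynomial
time, and comparing the value of a turn-based stochastic game with a rational
threshold is in NP $\cap$ coNP.
The proof uses one system of equations for both objectives and both players.
Relaxed to inequalities, the system is a linear program for MDPs that needs no
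analysis of the graph.
The same argument proves that pure memoryless strategies are optimal, which the
original proof takes from earlier work.
\end{abstract}

\section{Introduction}

In a \emph{turn-based stochastic game}, a token moves forever along the edges
of a finite graph.
Depending on the current state, the next move belongs to player~1, to player~2,
or to chance.
Every state carries a reward.
Under the \emph{limsup} objective, player~2 pays player~1 the largest reward
that is seen infinitely often, and under the \emph{liminf} objective, the
smallest.
The \emph{value} of a state is the expected payment that player~1 can guarantee
from it.
A game in which only one player owns states is a \emph{Markov decision process}
(MDP).

For rational input, Chatterjee and Henzinger~\cite{CH08} proved that deciding
whether a value is at least a given threshold is in NP $\cap$ coNP.
Their proof has two parts.
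The first is that both players have pure memoryless optimal strategies, which
serve as witnesses.
For this they refer to earlier work, in particular to a theorem that transfers
the property from MDPs to games~\cite{Gimbert06}.
The second is a polynomial-time algorithm for MDPs, which checks the witnesses.
It repeatedly computes almost-sure winning sets for B\"uchi or coB\"uchi
objectives, removes their attractors, builds a new MDP, and solves that MDP by
linear programming.
Its correctness is proved with end components, once for each objective.

We obtain both parts from two short lemmas about one system of equations.
The first lemma says that a solution, even one with inequalities in place of
equalities, is a guarantee for a player who can move greedily with respect to
it.
The second says that there is an exact solution for which both players can do
so.
The idea behind the second lemma is that rescaled copies of a single discounted
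value vector solve the system up to an arbitrarily small error.
Since linear images of polyhedra are closed, the error can be made zero.

The proof needs no end components, no algorithms for qualitative objectives,
and no transfer theorem.
It also needs neither the convergence of discounted values nor an estimate of
how much discounting is harmless.
It relies only on four textbook facts, stated in
Section~\ref{sec:complexity}.

\medskip\noindent{\bf Related work.}
Limsup and liminf are special cases of priority objectives~\cite{KZ15}; see
also~\cite[Appendix~C.1]{ACIT26}.
The contraction argument for discounted games is due to
Shapley~\cite{Shapley53}, and the use of a strategy that remains optimal as
discounting vanishes goes back to Blackwell~\cite{Blackwell62}.
Encoding priorities by several discount factors is an idea of de~Alfaro,
Henzinger, and Majumdar~\cite{AHM03}.
The closest work is that of Gimbert and Zielonka~\cite{GZ10}, from whom we take
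discount rates that are powers of one parameter.
They analyze discounted values as rational functions of this parameter, and
obtain memoryless determinacy of the limit game separately, from a transfer
theorem.
Berthon, Katoen, and Zhou~\cite{BKZ25} use explicit stopping probabilities to
reduce stochastic parity games to simple stochastic games; they take memoryless
determinacy as known.

Our first lemma is a standard martingale argument.
Its auxiliary vectors are, up to sign and normalization, the Streett
supermartingales of Abate, Giacobbe, and Roy~\cite{AGR24}.
Quantitative versions of these certificates appear in~\cite{AGR25}, and their
connection with value functions in~\cite{ACGMR26}.
Our linear program resembles the gain--bias program for limit-average
MDPs~\cite{HK79}.
To our knowledge, what is new here is the particular system of equations, the
resulting linear program, and the derivation of determinacy from the closedness
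argument.

A recent preprint of Asadi, Chatterjee, Ibsen-Jensen, and
Totzke~\cite[Theorem~6.1]{ACIT26}, building on a search method of OpenAI,
approximates limsup and liminf values in polynomial time, even for concurrent
games.
In turn-based games the values are rationals of polynomial length, so rounding
then places the threshold problem in~P.
That stronger bound has a much longer proof, and we neither use nor reprove it.

\section{Definitions}

We use the model of~\cite{CH08}.

\medskip\noindent{\bf Game graphs.}
A \emph{$2\half$-player game graph} $G=((S,E),(S_1,S_2,S_P),\delta)$ is a finite
directed graph $(S,E)$ whose states are divided into player-1 states $S_1$,
player-2 states $S_2$, and probabilistic states $S_P$.
Each state $i$ has a nonempty set $E(i)$ of successors.
Each $i\in S_P$ has a probability distribution $\delta(i,\cdot)$ with support
$E(i)$.
We call $G$ a \emph{player-1 MDP} if $S_2=\emptyset$, and a \emph{player-2 MDP}
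if $S_1=\emptyset$.

\medskip\noindent{\bf Plays and strategies.}
A \emph{play} is an infinite path $\omega=\langle X_0,X_1,\ldots\rangle$, and
$\Inf(\omega)$ is the set of states that it visits infinitely often.
A \emph{strategy} of a player maps each finite path that ends in a state $i$ of
that player to a distribution on $E(i)$.
We write $\sigma$ for strategies of player~1 and $\pi$ for those of player~2.
Together with $\delta$ and an initial state $s$, they define a probability
measure on plays, with expectation $\Exp_s^{\sigma,\pi}$.

A strategy $\sigma$ is \emph{pure memoryless} if from each $i\in S_1$ it always
moves to one fixed successor $\sigma(i)$.
In that case $G_\sigma$ denotes the player-2 MDP in which each $i\in S_1$ has
become a probabilistic state with the single successor $\sigma(i)$.
Pure memoryless strategies $\pi$ and the player-1 MDPs $G_\pi$ are defined in
the same way.

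\medskip\noindent{\bf Quantitative objectives.}
A reward function $r:S\to\reals$ defines the objectives
\[
\limsup(r)(\omega)=\max_{i\in\Inf(\omega)} r(i),
\qquad
\liminf(r)(\omega)=\min_{i\in\Inf(\omega)} r(i).
\]
As $S$ is finite, these are the upper and lower limits of the sequence
$r(X_t)$.
In complexity statements, all input numbers are rationals written in binary.

\medskip\noindent{\bf Values and optimal strategies.}
If player~1 has the objective $f$, then player~2 has the objective $-f$, and
their \emph{values} at a state $s$ are
\[
\val_1^G(f)(s)=\sup_\sigma\inf_\pi \Exp_s^{\sigma,\pi}[f],
\qquad
\val_2^G(-f)(s)=\sup_\pi\inf_\sigma \Exp_s^{\sigma,\pi}[-f].
\]
Here $\sigma$ and $\pi$ range over all strategies.
A strategy is \emph{optimal} if it attains its player's supremum at every
state.
The following known theorem is proved in Section~\ref{subsec:basic}.

\begin{theorem}[Pure memoryless determinacy]\label{thm:det}
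Let $G$ be a $2\half$-player game graph, let $r:S\to\reals$, and let $f$ be
$\limsup(r)$ or $\liminf(r)$.
Then $\val_1^G(f)=-\val_2^G(-f)$, and each player has a pure memoryless optimal
strategy.
\end{theorem}

\section{The Complexity of MDPs and Games with \\ LimSup and LimInf Objectives}
\label{sec:complexity}

We first prove the two lemmas and Theorem~\ref{thm:det}.
We then write down the linear program for MDPs and deduce the bound for games.
We use the following facts; see~\cite{Williams91} for (B)
and~\cite{Schrijver86} for (C) and~(D).
\begin{itemize}
\item[(A)] A map from a closed cube in $\reals^n$ to itself that is a
contraction in the maximum norm has a fixed point.
\item[(B)] A uniformly bounded submartingale $(Y_t)$ converges almost surely,
and $\Exp[\lim_t Y_t]\geq\Exp[Y_0]$.
\item[(C)] The image of a polyhedron under a linear map is a polyhedron, and
hence closed.
Here a polyhedron is the solution set of finitely many non-strict linear
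inequalities in finitely many real variables.
\item[(D)] If a linear program with rational coefficients has an optimal
solution, then one can be computed in polynomial time.
\end{itemize}

\begin{remark}\label{rem:order}
Name the states $1,\ldots,n$, in order of nonincreasing reward if
$f=\limsup(r)$, and of nondecreasing reward if $f=\liminf(r)$.
In both cases
\[
f(\omega)=r(M), \qquad\text{where } M=\min\Inf(\omega).
\]
This is the only property of $f$ that we use, so the two objectives need no
separate treatment.
The players are symmetric as well.
The \emph{dual game} exchanges $S_1$ with $S_2$, replaces $r$ by $-r$, and keeps
the numbering.
Its objective is $-f$.
\end{remark}

\subsection{Basic results on drift equations}\label{subsec:basic}

\noindent{\bf Drift equations.}
The \emph{drift} of a vector $x\in\reals^n$ is $\Delta x=Tx-x$, where
\[
Tx(i)=
\begin{cases}
\max_{j\in E(i)} x(j) & \text{if } i\in S_1,\\
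\min_{j\in E(i)} x(j) & \text{if } i\in S_2,\\
\sum_{j}\delta(i,j)\,x(j) & \text{if } i\in S_P.
\end{cases}
\]
We consider the following equations for a tuple $z=(u,h_1,\ldots,h_n)$ of
vectors in $\reals^n$:
\begin{align}
\Delta u(i) &= 0 && \text{for } 1\leq i\leq n, \label{eq:u}\\
\Delta h_m(i) &= 0 && \text{for } 1\leq m<i\leq n, \label{eq:above}\\
\Delta h_m(m) &= u(m)-r(m) && \text{for } 1\leq m\leq n. \label{eq:at}
\end{align}
A tuple that satisfies (\ref{eq:u})--(\ref{eq:at}) is a \emph{solution}.
A tuple that satisfies them with $\geq$ in place of $=$ is a
\emph{subsolution}.

A pure memoryless strategy $\sigma$ is \emph{greedy} for a vector $x$ if
$x(\sigma(i))\geq x(j)$ for all $i\in S_1$ and $j\in E(i)$.
Likewise, $\pi$ is greedy for $x$ if $x(\pi(i))\leq x(j)$ for all $i\in S_2$
and $j\in E(i)$.
A strategy is greedy for a tuple $z$ if it is greedy for each of the $n+1$
vectors of~$z$.

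\medskip\noindent{\bf Informal description.}
Think of $u$ as a payment promised to player~1.
By~(\ref{eq:u}), she can maintain the promise in expectation.
The promise is broken only if the state $m$ that decides the payment has
$u(m)>r(m)$.
But then $h_m$ rises in expectation at every visit to $m$, and it can fall in
expectation only at states below~$m$.
Since $h_m$ is bounded, $m$ cannot be the least state that is visited
infinitely often.

\begin{lemma}\label{lem:sound}
Let $z=(u,h_1,\ldots,h_n)$ be a subsolution, and let $\sigma$ be greedy
for~$z$.
Then $\Exp_s^{\sigma,\pi}[f]\geq u(s)$ for every state $s$ and every strategy
$\pi$ of player~2.
\end{lemma}
\begin{proof}
Write $\Exp$ for $\Exp_s^{\sigma,\pi}$.
Each vector $x$ of $z$ satisfies
\begin{equation}\label{eq:step}
\Exp[\,x(X_{t+1})-x(X_t)\mid X_0,\ldots,X_t\,]\;\geq\;\Delta x(X_t).
\end{equation}
Indeed, equality holds on $S_1\cup S_P$, and on $S_2$ any average over the
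successors is at least their minimum.
In particular, $u(X_t)$ is a bounded submartingale.
By~(B) it converges almost surely, and its limit is $u(M)$ because $M$ is
visited infinitely often.
Thus $\Exp[u(M)]\geq u(s)$.
As $f=r(M)$, it remains to show that $M=m$ has probability~0 whenever
$c=u(m)-r(m)$ is positive.

Fix such an $m$ and a time $k$.
Let $\tau$ be the first time $t\geq k$ with $X_t<m$, or $\infty$ if there is
none.
For $t\geq k$, the event $\{t<\tau\}$ is determined by $X_0,\ldots,X_t$.
On this event $\Delta h_m(X_t)$ is nonnegative, and it is at least $c$ if
$X_t=m$.
Multiply (\ref{eq:step}) for $x=h_m$ by the indicator of this event, take
expectations, and sum over $k\leq t<N$.
The sum telescopes, and with $\tau_N=\min(\tau,N)$ we get
\[
c\cdot\Exp\bigl[\#\{t : k\leq t<\tau_N,\ X_t=m\}\bigr]
\;\leq\;\Exp[\,h_m(X_{\tau_N})-h_m(X_k)\,]\;\leq\;2\|h_m\|_\infty .
\]
Letting $N\to\infty$ shows that the number of visits to $m$ during $[k,\tau)$
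has finite expectation.
So, almost surely, this number is finite for every $k$.
On a play with $M=m$, however, it is infinite for all large $k$, since then
$\tau=\infty$.
\qed
\end{proof}

\begin{lemma}\label{lem:exist}
There is a solution $z$ for which both players have greedy strategies.
\end{lemma}
\begin{proof}
Let $R=\|r\|_\infty$ and $0<\eps<1$.
The operator $T$ maps the cube $[-R,R]^n$ to itself and does not increase
distances in the maximum norm.
Hence
\[
x\;\longmapsto\;
\left(\frac{Tx(i)+\eps^i\,r(i)}{1+\eps^i}\right)_{1\leq i\leq n}
\]
is a contraction of this cube, with factor $1/(1+\eps^n)$.
By~(A) it has a fixed point $x_\eps$, which therefore satisfies
$\Delta x_\eps(i)=\eps^i(x_\eps(i)-r(i))$.
Since $\Delta$ commutes with multiplication by positive scalars,
\[
\Delta(\eps^{-m}x_\eps)(i)=\eps^{\,i-m}\bigl(x_\eps(i)-r(i)\bigr)
\qquad\text{for } 0\leq m\leq n \text{ and } 1\leq i\leq n.
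\]
So the tuple
\[
z_\eps=(x_\eps,\ \eps^{-1}x_\eps,\ \ldots,\ \eps^{-n}x_\eps)
\]
satisfies (\ref{eq:at}) exactly, and satisfies (\ref{eq:u}) and
(\ref{eq:above}) with error at most $2R\eps$.

Each player has a greedy strategy for $x_\eps$, and it is greedy for $z_\eps$
too.
There are only finitely many pure memoryless strategies, so one pair
$(\sigma,\pi)$ is greedy for $z_\eps$ along a sequence $\eps\to0$.
Let $K$ be the set of all tuples for which both $\sigma$ and $\pi$ are greedy.
By the definition of greediness, $K$ is a polyhedron.
On $K$, the maxima and minima in $T$ are attained at $\sigma(i)$ and $\pi(i)$.
Thus on $K$ the equations (\ref{eq:u})--(\ref{eq:at}) form a linear system
$Az=b$, where $A$ and $b$ do not depend on~$\eps$.
Along our sequence, $z_\eps\in K$ and $Az_\eps\to b$.
The set $A(K)$ is closed by~(C), so $Az=b$ for some $z\in K$.
\qed
\end{proof}

The tuples $z_\eps$ are in general unbounded.
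The proof takes a limit only of their images $Az_\eps$.

\medskip\noindent{\it Proof of Theorem~\ref{thm:det}.}
Take $z=(u,h_1,\ldots,h_n)$ and greedy strategies $\sigma,\pi$ from
Lemma~\ref{lem:exist}.
In the dual game the drift of $-x$ is $-\Delta x$.
So $-z$ is a solution for the dual game, and $\pi$ is a greedy strategy for it
of the maximizing player.
Applying Lemma~\ref{lem:sound} to both games gives
\[
\Exp_s^{\sigma',\pi}[f]\;\leq\;u(s)\;\leq\;\Exp_s^{\sigma,\pi'}[f]
\]
for all states $s$ and all strategies $\sigma',\pi'$.
Therefore $\sigma$ and $\pi$ are optimal, and
\begin{equation}\label{eq:value}
\val_1^G(f)=u=-\val_2^G(-f),
\end{equation}
as required.
\qed

\subsection{MDPs with limsup and liminf objectives}

\noindent{\bf The linear program.}
Let $G$ be a player-2 MDP, numbered as in Remark~\ref{rem:order}.
Let $P(i)$ be the set of point masses on the successors of $i$ if $i\in S_2$,
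and let $P(i)=\{\delta(i,\cdot)\}$ if $i\in S_P$.
Then $Tx(i)=\min_{p\in P(i)}p\cdot x$.
So the subsolutions are exactly the feasible points of the following program:
maximize $\sum_i u(i)$ subject to, for all states $i$ and all $p\in P(i)$,
\[
\begin{array}{lcll}
p\cdot u &\geq& u(i), &\\
p\cdot h_m &\geq& h_m(i) & \quad\text{for } 1\leq m<i,\\
p\cdot h_i &\geq& h_i(i)+u(i)-r(i). &
\end{array}
\]
The program has $n(n+1)$ variables and at most $(n+1)|E|$ constraints.
Its coefficients are read directly from the input; the parameter $\eps$ does
not occur.

\begin{theorem}\label{thm:mdp}
For an MDP $G$ of either player, with rational probabilities and rational
rewards $r$, the vectors $\val_1^G(\limsup(r))$ and $\val_1^G(\liminf(r))$ are
computable in polynomial time.
\end{theorem}
\begin{proof}
Let $f$ be either objective, and first let $G$ be a player-2 MDP.
Player~1 owns no state, so her only strategy is greedy for every tuple.
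By Lemma~\ref{lem:sound}, every feasible point of the program has
$u\leq\val_1^G(f)$ in each coordinate.
By~(\ref{eq:value}), the solution from Lemma~\ref{lem:exist} is a feasible
point with $u=\val_1^G(f)$.
Hence optimal points exist, all of them have $u=\val_1^G(f)$, and (D) finds one
in polynomial time.

If $G$ is a player-1 MDP, then its dual is a player-2 MDP.
Solving the dual gives $\val_2^G(-f)$, which equals $-\val_1^G(f)$.
\qed
\end{proof}

\subsection{The threshold problem for $2\half$-player games}

As in~\cite{CH08}, the witnesses are pure memoryless strategies, and they are
checked by solving an MDP.

\begin{theorem}\label{thm:main}
The following two problems are in NP $\cap$ coNP.
The input is a $2\half$-player game graph $G$ with rational probabilities,
rational rewards $r$, a state $s$, and a rational number $q$.
\begin{itemize}
\item[(a)] Is $\val_1^G(\limsup(r))(s)\geq q$?
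\item[(b)] Is $\val_1^G(\liminf(r))(s)\geq q$?
\end{itemize}
\end{theorem}
\begin{proof}
Let $f$ be either objective.
By Theorem~\ref{thm:det},
\[
\max_\sigma\,\val_1^{G_\sigma}(f)(s)\;=\;\val_1^G(f)(s)\;=\;
\min_\pi\,\val_1^{G_\pi}(f)(s),
\]
where $\sigma$ and $\pi$ range over pure memoryless strategies.
So the answer is yes exactly when some such $\sigma$ has
$\val_1^{G_\sigma}(f)(s)\geq q$, and it is no exactly when some such $\pi$ has
$\val_1^{G_\pi}(f)(s)<q$.
Each witness is a list of at most $n$ edges, and by Theorem~\ref{thm:mdp} it
can be checked in polynomial time.
\qed
\end{proof}

\end{document}
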